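# Deciding Pure and Approximate Differential Privacy for Output-Distinct Threshold Programs with Public Offsets

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Many differentially private algorithms read an unbounded stream of queries and compare noisy query values with stored thresholds. The Sparse Vector Technique (SVT) is the standard example, and small changes to it can destroy pure differential privacy (DP) [14]. These failures differ in severity. Some variants remain $(\varepsilon,\delta)$-DP with $\varepsilon=O(\log(1/\delta))$, however long the stream is, while others have no guarantee for any $\delta<1$. A verifier should be able to tell them apart.

Verifying DP is undecidable in general [2]. Chadha, Sistla and Viswanathan [7] decided pure DP in linear time for DiPA, an automaton model with one stored variable. With several variables, conjunctive guards and one noise sample shared by all comparisons in a step, the problem is PSPACE-complete [8]. Farzan, Li, Nikolov and Nittoor [12] approached these programs through couplings [1, 3], allowing Boolean guards and independent noise for each variable. They state that **shift couplings** characterize pure DP for output-distinct programs with one or two variables, and they conjecture the same for more variables. All of these characterizations concern $\delta=0$. The decision procedures we know for $\delta>0$ require finite input domains [2, 4, 5].

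We determine the order of growth of the optimal $\varepsilon$ as a function of $\delta$. For an output-distinct one-variable program facing an adaptive analyst, there are **exactly three possibilities**: it is bounded, it is $\Theta(\log(1/\delta))$, or it is infinite for every $\delta<1$. The case can be decided in **linear time**. The one-variable theorems of [7, 12] separate the first case from the other two.

The same trichotomy holds for **any number of variables and arbitrary Boolean guards**, with independent noise, provided that the analyst may add a public offset to each comparison. Such offsets play the role of the per-query thresholds of SVT [14]. With one variable they give the analyst no extra power.

We also determine when shift couplings, as defined below, are complete for pure DP. They are complete for every number of variables if offsets are allowed or if all guards are conjunctions. If neither condition holds, they can fail with two variables.

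The closest precedents for our logarithmic upper bound are the analysis of Hardt and Rothblum [13] and the target-charging technique of Cohen and Lyu [9], who also note that a factor $\log(1/\delta)$ can be necessary. We borrow their idea of charging informative steps to events that can occur only a bounded number of times. In our setting the steps share hidden variables, which may be overwritten arbitrarily often. We handle this by uncovering the signs of the noise with a decision tree. The observation that only uncovered signs contribute to a linear statistic is familiar from O'Donnell and Servedio [15].

## 2 Our Model and Results

The extended abstract [12] describes its model informally, so we fix the definitions here.

A **program** $P$ has real variables $x_1,\dots,x_k$ and a finite control flow graph $G$, all of whose states are reachable from an initial state. Each state has positive noise **rates** $d_0,\dots,d_k$. Each transition $e$ has a label and a nonempty **guard** $g_e\subseteq\{0,1\}^k$. On input $a\in\mathbb R^{k+1}$, a step proceeds as follows.

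1. Draw samples $y_j=a_j+\xi_j$ for $0\le j\le k$. The $\xi_j$ are independent, with Laplace densities $\frac{d_j}{2}e^{-d_j|\xi|}$.
2. Compute the **pattern** $\beta$, where $\beta_j=\mathbf 1[y_j\ge x_j]$ for $1\le j\le k$. Take the transition whose guard contains $\beta$, and output its label.
3. The transition may **release** (output) one specified sample. It also **writes** a specified set of variables, by $x_j:=y_j$.

The sample $y_0$ is a fresh copy that can only be released. Transitions leaving one state have disjoint guards and distinct labels, so all our programs are **output-distinct**. If no guard applies, the program halts visibly. We represent this by a **halting transition** to a sink, which releases nothing.

A transition **reads** $j$ if its guard depends on $\beta_j$. On every path from the initial state, each read of $j$ must be preceded by a write of $j$. We also allow **public states**, which use a fixed input vector and have a single transition, with guard $\{0,1\}^k$. A program is **conjunctive** if the guard of each non-halting transition is a conjunction of conditions on single bits. For $k=1$ our model is DiPA with positive rates, up to known translations of inputs and outputs.

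At each non-public step $t$, an **analyst** chooses a query value $r_t$, a difference $\Delta_t\in[-1,1]$, and public **offsets** $\theta_t\in\mathbb R^{k+1}$, as functions of the earlier outputs. Put $a_t=r_t\mathbf 1+\theta_t$. In **world** $s$ the program receives $a_t+s\Delta_t\mathbf 1$, so worlds $0$ and $1$ represent neighboring datasets. At public steps we set $\Delta_t=0$. Each analyst has a finite but arbitrary horizon.

Let $\Pr_s$ be the law of the output **transcript** in world $s$, and define

$$\varepsilon_P(\delta)=\inf\{\varepsilon\ge0:\ \Pr\nolimits_0[A]\le e^{\varepsilon}\Pr\nolimits_1[A]+\delta\ \text{ for all analysts and events }A\}.$$

Adaptive queries are the usual setting for SVT [10]. Define $\varepsilon_P^{\rm plain}(\delta)\le\varepsilon_P(\delta)$ by allowing only $\theta_t=0$, which is the input convention of [12]. For $k=1$ the two quantities are equal: $\theta_{t,1}$ can be absorbed into $r_t$, and $\theta_{t,0}$ then only translates a released value by a known amount.

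For a path $\pi=e_1e_2\cdots$ from the initial state, let $E_\pi$ be the set of sample arrays $(y_{t,j})$ that make the program follow $\pi$. Let $d_{t,j}$ be the rates along $\pi$. We say that $P$ has a **shift coupling of cost $B$** if, for every $\pi$ and every sequence $\Delta$ of differences, there is an array $\gamma$ such that

$$E_\pi+\gamma\subseteq E_\pi,\qquad \gamma_{t,j}=0\text{ for released samples},\qquad \sum_{t,j}d_{t,j}|\gamma_{t,j}-\Delta_t|\le B.$$

This is a path-by-path form of the parallel couplings of [12].

A transition is **cyclic** if its endpoints lie in the same strongly connected component (SCC). It is **$(j,+)$-sensitive** if changing bit $j$ from $1$ to $0$ takes some pattern out of its guard. It is **$(j,-)$-sensitive** if the same holds for a change from $0$ to $1$. Thus a transition reads $j$ exactly when it is sensitive for at least one sign. We use four graph structures.

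- A **disclosing cycle** is a cyclic transition that leaves a non-public state and releases a sample.
- A **leaking cycle** is an SCC whose cyclic transitions include both a write and a read of some $j$.
- A **leaking chain** is a path $e_1\cdots e_m$ with $m\ge2$ such that, for some $j$ and some sign $\omega$:
  1. $e_1$ writes $j$ or is $(j,-\omega)$-sensitive;
  2. $e_m$ is $(j,\omega)$-sensitive, as is each of $e_2,\dots,e_{m-1}$ that writes $j$;
  3. each of $e_1,e_m$ is a cyclic reader of $j$ or releases $y_j$, and at least one is a cyclic reader of $j$.
- A **fork** is a pair of distinct cyclic transitions leaving the same state whose guards contain patterns that differ in exactly one bit.

A **leak** is any of the first three structures. Leaks adapt the obstructions of [7], with leaking chains covering both its leaking pairs and its privacy-violating paths. Forks are the additional structure needed for $\delta>0$.

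Every program with a fork has a leak. Indeed, the two transitions are sensitive to some $j$ with opposite signs. Either their SCC is a leaking cycle, or a path inside it from one transition to the other is a leaking chain.

Let $d_{\min}$ and $d_{\max}$ be the extreme rates, and put $K=(k+1)d_{\max}$. Let $D$ be the largest number of SCCs met by a path.

**Theorem 2.1.** *Let $P$ be an output-distinct program with $k\ge1$ variables and arbitrary guards. Against adaptive analysts with public offsets, exactly one of the following holds.*

*(I) $P$ has no leak. Then it has a shift coupling of cost $4KD$, and $\varepsilon_P(0)\le4KD$.*

*(II) $P$ has a leak, but no fork and no disclosing cycle. Then $\varepsilon_P(\delta)=\Theta(\log(1/\delta))$ as $\delta\to0$, with constants depending on $P$. For $0<\delta<1$ and $L=\ln(1/\delta)$,*

$$\varepsilon_P(\delta)\le2L(e^{\rho}-1),\qquad\text{where }\rho=K\bigl(6+4\sqrt{D/L}\bigr).\tag{1}$$

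*(III) $P$ has a fork or a disclosing cycle. Then $\varepsilon_P(\delta)=\infty$ for every $\delta<1$.*

*Given the guards as truth tables, the case can be decided in time $O(k2^k|G|)$, which is linear for fixed $k$.*

When $\rho\le1$, the bound (1) is at most $24KL+16K\sqrt{DL}$. Its dependence on $D$ is that of advanced composition [11], and it does not depend on the length of the stream.

**Corollary 2.2.** *For output-distinct one-variable programs and adaptive analysts, the trichotomy holds without offsets and is decidable in linear time.*

For example, SVT that stops at its first above-threshold answer is in case (I). It moves to case (II) if it releases the sample that crossed the threshold. It moves to case (III) if it keeps answering after both outcomes. Branching inside a loop need not lead to case (III): a loop that reports the patterns $00$ and $11$ and halts on $01$ and $10$, in the spirit of Between Thresholds [6], is in case (II).

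For pure DP, adaptivity plays no role, and conjunctive programs need no offsets.

**Theorem 2.3.** *For an output-distinct program $P$ with any number of variables, the following are equivalent:*

*(a) $P$ has no leak;*

*(b) $P$ has a shift coupling of finite cost;*

*(c) $\varepsilon_P(0)<\infty$.*

*If $P$ is conjunctive, they are also equivalent to $\varepsilon^{\rm plain}_P(0)<\infty$, and they can be decided in time $O(k|G|)$. All the equivalences also hold for non-adaptive analysts.*

Leaks do not depend on the rates, and the bound $4KD$ is linear in the rates. So (a) also characterizes privacy in the parametrized sense of [7], which asks for cost $O(\eta)$ when all rates are multiplied by $\eta$.

Without offsets, the restriction on guards cannot be dropped.

**Proposition 2.4.** *There is an output-distinct two-variable program with $\varepsilon_P^{\rm plain}(0)\le28$ that has no shift coupling of finite cost, even if the shifts may depend on all the samples.*

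The constraint system of [12] also admits "cross couplings", which the extended abstract describes as handling tautological or contradictory guards but does not define. Neither loop guard in our example is of that kind. The example therefore suggests that the two-variable statement [12, Theorem 2.8] needs a further hypothesis. Our formal claim concerns only shift couplings as defined above.

Several questions remain open. For $k\ge2$ without offsets, our upper bounds still apply, but we characterize neither approximate DP nor pure DP with general guards. We also do not classify approximate DP against non-adaptive analysts, since our attack on forks is adaptive.

## 3 Shift Couplings for Programs Without Leaks

Along a path, let $p_j(t)$ be the last step before $t$ that writes $j$.

**Lemma 3.1.** *If $P$ has a shift coupling of cost $B$, then $\varepsilon_P(0)\le B$.*

*Proof.* A transcript determines the path $\pi$, the released values, and hence every $a_t$ and $\Delta_t$. Its density in world $s$ is the integral of

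$$\prod_{t,j}\tfrac12d_{t,j}\exp\bigl(-d_{t,j}|y_{t,j}-a_{t,j}-s\Delta_t|\bigr)\tag{2}$$

over the slice of $E_\pi$ with those released values. Translation by $\gamma$ maps this slice into itself. The integrand at $y$ in world $0$ is at most $e^B$ times the integrand at $y+\gamma$ in world $1$. ∎

**Lemma 3.2.** *If $P$ has no leak, then it has a shift coupling of cost $4KD$.*

*Proof.* Fix $\pi$ and $\Delta$. For each $j$, define a digraph $H_j$ on the steps of $\pi$. If $e_t$ reads $j$, call $p=p_j(t)$ the parent of $t$. Add the arc $p\to t$ if $e_t$ is $(j,+)$-sensitive, and the arc $t\to p$ if it is $(j,-)$-sensitive. The graph $H_0$ has no arcs.

Suppose that $\gamma_{t,j}\le\gamma_{t',j}$ for every arc $t\to t'$ of every $H_j$. Then adding $\gamma$ can change a bit only in a direction to which the guard is not sensitive. Changing the bits one at a time shows that $E_\pi+\gamma\subseteq E_\pi$. We can therefore treat each $j$ separately.

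Call $t$ a **loop node** if $e_t$ is a cyclic reader of $j$, and **released** if $e_t$ releases $y_j$. Since there is no leaking cycle, a loop node does not write $j$. Its only neighbor is therefore its parent, which is not a loop node. Since there is no disclosing cycle, a loop node is not released.

*Claim. There is no directed walk of positive length with one end at a loop node and the other at a loop node or a released node.*

If the two ends coincide, the transition there is sensitive with both signs. A path inside its SCC from that transition to a second occurrence of it contains no write of $j$, so it is a leaking chain.

Otherwise, take a simple directed path between the ends. Every vertex has at most one earlier neighbor, its parent. So, moving along the path away from its earliest vertex $c$, we always pass from a parent to a child. There are two cases.

- If $c$ is an end, then $c$ writes $j$. The interior vertices are exactly the writes of $j$ between the two ends.
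- If $c$ is interior, it has two children on the path. The earlier child does not write $j$, since the later child also has parent $c$. Hence the earlier child is the earlier end. The interior vertices other than $c$ are exactly the writes of $j$ between the two ends.

In both cases the segment of $\pi$ between the ends is a leaking chain. Its sign is $+$ if the directed path starts at the earlier end, and $-$ otherwise. This proves the claim.

Set $\gamma_{t,j}=\Delta_t$ at loop nodes and at isolated unreleased nodes. At every other node, set

$$\gamma_{t,j}=\begin{cases}+1&\text{if }t\text{ is reachable from a loop node},\\-1&\text{if a loop node is reachable from }t,\\0&\text{otherwise.}\end{cases}$$

By the claim, this is well defined and vanishes at released nodes. An arc leaving a loop node ends at value $+1$, and an arc entering one starts at value $-1$. Along the remaining arcs, $+1$ propagates forward and $-1$ propagates backward. So all arc inequalities hold.

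It remains to count the steps with $\gamma_{t,j}\ne\Delta_t$. At most $D-1$ of them are non-cyclic. Consider a cyclic one. It is not a loop node, so it has no parent. It is not isolated, because an isolated released cyclic step is public and has $\gamma_{t,j}=0=\Delta_t$. Thus it writes $j$ and has a child. No cyclic transition of its SCC reads $j$, so it must be the last cyclic write of $j$ in that SCC. There are at most $D$ such steps.

Each counted step costs at most $2d_{\max}$. Summing over $j$ gives at most $4KD$. ∎

## 4 The Logarithmic Upper Bound

Assume that $P$ has no fork and no disclosing cycle. Fix an analyst, and pad short runs to the horizon with dummy steps having $\Delta_t=0$. We use all worlds $s\in[0,1]$.

The joint density of the samples is (2), where $a_t$, $\Delta_t$ and $d_{t,j}$ are functions of the earlier samples that do not depend on $s$. Its logarithm is Lipschitz in $s$, with derivative

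$$S=\sum_{j=0}^kS_j,\qquad S_j=\sum_td_{t,j}\Delta_t\,\sigma_{t,j},$$

where $\sigma_{t,j}$ is the sign of the noise $\xi_{t,j}$. Let $\bar S_j$ and $\bar S$ be the conditional expectations of $S_j$ and $S$ given the transcript, in world $s$. By Fubini's theorem, $\Pr_s[A]$ is absolutely continuous in $s$ for every transcript event $A$, and

$$\tfrac{d}{ds}\Pr\nolimits_s[A]=\mathbb E_s[\mathbf 1_A\bar S]\quad\text{for almost every }s.\tag{3}$$

The sum $S$ has arbitrarily many terms. The next lemma bounds $\bar S$ independently of their number.

**Lemma 4.1.** *For every $s$ and every $|\lambda|\le1/(6K)$, we have $\mathbb E_s\,e^{\lambda\bar S}\le e^{16\lambda^2K^2D}$.*

*Proof.* Write $\xi_{t,i}=\sigma_{t,i}w_{t,i}/d_{t,i}$, using independent fair signs $\sigma_{t,i}$ and independent standard exponential variables $w_{t,i}$. Fix $j$. Consider an observer who knows $s$, all the $w_{t,i}$, and all the signs with $i\ne j$. The signs $\sigma_{t,j}$ are initially covered. The observer will uncover enough of them to know the transcript at all times.

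Suppose that the transcript before step $t$ is known. Then the next transition is a known function of at most two signs: $\sigma_{t,j}$, and the sign of the sample stored in $x_j$, if there is one. Call the step **risky** if some values of the covered signs among these lead to a non-cyclic transition.

- At a risky step, the observer uncovers these signs. This determines the transition and any released value.
- At any other step, all possible transitions are cyclic, and the possible patterns differ only in bit $j$. Since there is no fork, the transition is already determined. If it releases $y_j$, the observer uncovers $\sigma_{t,j}$. In that case the state is public, so this sign has coefficient zero in $S_j$. Otherwise the observer uncovers nothing.

This procedure is a decision tree on independent fair signs. Each newly uncovered sign is fair given what was known before. Each sign that stays covered is fair given the observer's final information $\mathcal F$. The coefficient $d_{t,j}\Delta_t$ is known at the start of step $t$. Consequently $Y=\mathbb E_s[S_j\mid\mathcal F]$ is the sum of those terms of $S_j$ whose signs were uncovered at risky steps.

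Let $N$ be the number of risky steps, and let $X\le D$ be the number of non-cyclic transitions taken. Given the observer's past, a risky step is non-cyclic with probability at least $1/4$. For $0\le\tau\le1/8$,

$$e^{\tau}\bigl(\tfrac34+\tfrac14e^{-8\tau}\bigr)\le1,$$

because the left side is convex and the inequality holds at both endpoints. Conditioning step by step gives $\mathbb E_s e^{\tau N-8\tau X}\le1$. Hence

$$\mathbb E_s\,e^{\tau N}\le e^{8\tau D}.\tag{4}$$

A risky step adds at most two fair signs to $Y$, with known coefficients of size at most $d_{\max}$. Since $\cosh z\le e^{z^2/2}$, the same conditioning gives

$$\mathbb E_s\exp\bigl(2\mu Y-4\mu^2d_{\max}^2N\bigr)\le1\quad\text{for every real }\mu.$$

If $|\mu|d_{\max}\le1/6$, then Cauchy–Schwarz and (4) yield

$$\mathbb E_s\,e^{\mu Y}\le\bigl(\mathbb E_s\,e^{4\mu^2d_{\max}^2N}\bigr)^{1/2}\le e^{16\mu^2d_{\max}^2D}.$$

The transcript is $\mathcal F$-measurable, so Jensen's inequality gives the same bound for $\bar S_j$. Hölder's inequality over the $k+1$ indices, with $\mu=(k+1)\lambda$, completes the proof. ∎

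**Lemma 4.2.** *If $P$ has no fork and no disclosing cycle, then (1) holds.*

*Proof.* It suffices to consider events $A$ with $\Pr_0[A]>\delta$. Put $\ell(s)=-\ln\Pr_s[A]$. This function is finite and Lipschitz by (2), and $\ell(0)<L$.

Take $\lambda=1/\rho$. Then $\lambda\le1/(6K)$ and $16\lambda^2K^2D\le L$. By (3), Jensen's inequality and Lemma 4.1, for almost every $s$,

$$e^{\lambda\ell'(s)}=e^{-\lambda\mathbb E_s[\bar S\mid A]}\le\mathbb E_s[e^{-\lambda\bar S}\mid A]\le e^{\ell(s)+L}.$$

Thus $\ell'\le\rho(\ell+L)$. Integrating gives

$$\ell(1)-\ell(0)\le(e^\rho-1)(\ell(0)+L)\le2L(e^\rho-1).\qquad∎$$

## 5 Lower Bounds

Offsets let the analyst choose the outcome of a comparison. To **request** the value $b$ for bit $i$ with **margin** $M$ at a non-public step $t$, the analyst sets

$$a_{t,i}=a_{p_i(t),i}+(2b-1)M.$$

Bits of unwritten variables are not read and need no request. Input coordinates that we do not specify are set to $0$.

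We first turn a leak into many independent constraints on the noise.

**Lemma 5.1.** *Suppose that $P$ has a leak. There are an index $j$ and a constant $c$ such that, for each $n\ge1$, there exist:*

- *a path $\pi$ of length $O(n)$ from the initial state, with no halting transition;*
- *numbers $v_t\in\{-1,0,1\}$ that vanish at public steps;*
- *a set of **critical** steps $t$, each with a sign $\omega_t$ such that $e_t$ is $(j,\omega_t)$-sensitive.*

*These have the following property. Let $\mu_t$ be real numbers with $|\mu_t-\mu_{p_j(t)}|\le1$ at critical steps. Let $Q$ be the event that*

$$\omega_t(y_{t,j}-y_{p_j(t),j})\ge0\ \text{ at critical steps},\qquad|y_{t,j}-\mu_t|<\tfrac12\ \text{ at steps releasing }y_j.$$

*If the samples $y_{t,j}$ are independent, with the rates along $\pi$ and with means $\mu_t+Tv_t$ for some $T>c$, then*

$$\Pr[Q]\le\bigl(2e^{-d_{\min}(T-c)/2}\bigr)^n.\tag{5}$$

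*Proof.* We find $n$ disjoint sets of at most two samples such that $Q$ forces the noise magnitudes in each set to sum to at least $T-c$. Then (5) follows from independence and the bound $\Pr[|\xi|\ge z]\le e^{-d_{\min}z}$. In each case $\pi$ begins with a fixed path to the leak, and $v_t=0$ unless stated otherwise.

*Disclosing cycle.* Let $j$ be the released index. Traverse the releasing transition $n$ times, with $v_t=1$ at those steps. No step is critical. On $Q$, each of these $n$ samples has noise of magnitude at least $T-1/2$.

*Leaking cycle.* Take a closed walk containing a write of $j$ and, strictly later, a $(j,\omega)$-sensitive transition. Repeat the walk $n$ times. In each copy, make that later step critical, with sign $\omega$ and $v_t=-\omega$. Its parent lies in the same copy. On $Q$, the noise magnitudes of the step and its parent sum to at least $T-1$.

*Leaking chain $e_1\cdots e_m$ with sign $\omega$.* We may assume that there is no leaking cycle. Replace each end that is a cyclic reader of $j$ by a walk of length $O(n)$ in its SCC that begins and ends with that transition and contains $n$ copies of it. These walks do not write $j$. Put $v_t=\omega$ at the copies of a replaced $e_1$, and $v_t=-\omega$ at the copies of a replaced $e_m$.

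The intermediate writes of $j$ and the copies of $e_m$ are critical with sign $\omega$. If $e_1$ does not write $j$, its copies are critical with sign $-\omega$. An end that was not replaced counts as a single copy.

Let $t_i$ and $t_i'$ be the $i$-th copies of the first and last ends, using the single copy for every $i$ at an unreplaced end. Chaining the critical comparisons shows that, on $Q$,

$$\omega(y_{t_i',j}-y_{t_i,j})\ge0,\qquad\text{while}\qquad|\mu_{t_i'}-\mu_{t_i}|\le m.$$

If both ends were replaced, these are $n$ disjoint pairs, each with total noise magnitude at least $2T-m$. Otherwise the unreplaced end is released, so on $Q$ it is within $1/2$ of its $\mu$-value. Each of the $n$ copies of the other end then has noise of magnitude at least $T-m-1/2$. ∎

**Lemma 5.2.** *If $P$ has a leak, then $\varepsilon_P(\delta)=\Omega(\log(1/\delta))$ as $\delta\to0$. If $P$ is also conjunctive, then $\varepsilon_P^{\rm plain}(0)=\infty$. Both bounds hold for non-adaptive analysts.*

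*Proof.* Apply Lemma 5.1. At each step of $\pi$, choose a pattern in the guard. At a critical step, choose one that witnesses the stated sensitivity. Define inputs $a_t$ by requesting these patterns, with margin $1$ for bit $j$ and margin $M\ge1$ for the other bits. Put $\mu_t=a_{t,j}$.

Let $A$ be the event that the program follows $\pi$ and that every released $y_{t,j}$ is within $1/2$ of $\mu_t$. For an integer $z\ge0$, let $P_z$ be its probability on the inputs $a_t+zv_t\mathbf 1$.

When $z=0$, the event $A$ occurs whenever all noise magnitudes are below $1/2$. Hence $P_0\ge e^{-Cn}$, where $C$ does not depend on $n$ or $M$. Choose an integer $T$, independent of $n$, for which the right side of (5) is at most $e^{-(C+2)n}$.

When $z=T$, all requests for bits other than $j$ are met with probability tending to $1$ as $M\to\infty$. If they are met, then $A$ implies $Q$, by our choice of witnesses. So we can fix $M$ with $P_T\le e^{-(C+1)n}$.

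Let $z^*\le T$ be the first index with $P_{z^*}\le e^{-(C+1)n}$. Since $P_0/P_{z^*}\ge e^n$, some $z<z^*$ satisfies

$$P_z\ge e^{n/T}P_{z+1}\qquad\text{and}\qquad P_z>e^{-(C+1)n}.$$

The inputs for $z$ and $z+1$ are neighbors. Therefore $\varepsilon_P(\delta)\ge n/T-\ln2$ whenever $\delta\le\frac12e^{-(C+1)n}$. This proves the first statement.

Now suppose that $P$ is conjunctive. Then taking a $(j,\omega)$-sensitive transition of $\pi$ forces the corresponding comparison, so $A$ implies $Q$ on every input. Fix $n$, and let $P'_T$ be the probability of $A$ on the queries $r_t=Tv_t$ with no offsets.

We have $P_0'>0$, because Laplace densities are positive. The means of the $y_{t,j}$ differ from $\mu_t+Tv_t$ by amounts independent of $T$. So (5) gives $P'_T\le C_ne^{-nd_{\min}T/2}$ for all large $T$, with $C_n$ independent of $T$.

Pure $\varepsilon$-DP implies $P_0'\le e^{T\varepsilon}P_T'$ for every positive integer $T$. Letting $T\to\infty$ gives $\varepsilon\ge nd_{\min}/2$, and $n$ is arbitrary. ∎

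**Lemma 5.3.** *If $P$ has a fork or a disclosing cycle, then $\varepsilon_P(\delta)=\infty$ for every $\delta<1$.*

*Proof.* We construct analysts and events whose probabilities tend to $1$ in world $0$ and to $0$ in world $1$. The analysts use $O(n)$ steps, differences in $\{0,1\}$, and requests with margin $M$.

In either world, all requests are met if every noise magnitude is below $(M-1)/2$. By choosing $M$ large in terms of $n$, we may analyze the process in which requests are always met, with total variation error $o(1)$. In that process the analyst can follow any path it chooses.

For a disclosing cycle, take the releasing transition $n$ times, with $\Delta_t=1$ at those steps and $\Delta_t=0$ elsewhere. Subtract the corresponding $a_{t,j}$ from each released value. In world $s$, the average of the results converges in probability to $s$. The event that this average is below $1/2$ has the required limits.

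For a fork at state $q$, let the two patterns differ in bit $j$. A **probe** at $q$ requests their common values for the other bits and sets $a_{t,j}=a_{p_j(t),j}$. The output label reveals bit $j$. Both outcomes stay in the SCC, so the analyst can return to $q$ afterwards.

Make $2n$ probes. Use $\Delta_t=1$ on the last $n$ probes and $\Delta_t=0$ on all other steps. If some cyclic transition of this SCC writes $j$, fix a closed walk at $q$ that contains one, and traverse it just before every probe.

At each probe, the stored sample comes from a step with difference $0$. The observed bit in world $s$ is therefore $\mathbf 1[\xi+s\Delta_t\ge\zeta]$, where $\xi$ is fresh noise and $\zeta$ is the noise of the stored sample. If the closed walk is used, the $\zeta$'s are independent and identically distributed. Otherwise all probes share one $\zeta$, and we condition on it. In both cases the observed bits are independent.

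Let $Z_n$ be the frequency of ones in the last $n$ probes minus the frequency in the first $n$. Its variance is at most $1/(2n)$. Its mean is $0$ in world $0$. In world $1$ its mean is $\Pr[\zeta-1\le\xi<\zeta]$, which is positive and does not depend on $n$. By Chebyshev's inequality, followed by dominated convergence if we conditioned on $\zeta$, the event $Z_n\le n^{-1/3}$ has the required limits. ∎

## 6 The Decision Procedure

*Proof of Theorem 2.1.* The cases are exhaustive, and they are exclusive because forks and disclosing cycles imply leaks. Lemmas 3.1 and 3.2 give (I). Lemmas 4.2 and 5.2 give (II). Lemma 5.3 gives (III).

For the algorithm, first compute the SCCs. Flipping each bit of each pattern finds all sensitivities and forks in time $O(k2^k|G|)$. A scan then finds disclosing cycles and leaking cycles in time $O(k|G|)$.

To find leaking chains, fix $j$ and $\omega$. The permitted intermediate transitions are those that do not write $j$ or are $(j,\omega)$-sensitive. Search along these from the heads of all admissible $e_1$ to the tails of all admissible $e_m$. Two searches suffice, one requiring $e_1$ to be a cyclic reader and one requiring this of $e_m$. There are $4k$ linear-time searches in total. ∎

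Corollary 2.2 follows because $\varepsilon_P^{\rm plain}=\varepsilon_P$ when $k=1$.

*Proof of Theorem 2.3.* Lemma 3.2 gives (a)⇒(b), and Lemma 3.1 gives (b)⇒(c). Since $\varepsilon_P(0)\ge\varepsilon_P(\delta)$, Lemma 5.2 gives (c)⇒(a). Condition (c) implies $\varepsilon_P^{\rm plain}(0)<\infty$, which for conjunctive programs implies (a) by the second part of Lemma 5.2. That lemma uses only non-adaptive analysts. Finally, the sensitivities of a conjunction are its literals, and halting transitions belong to no leak. So the search for leaks takes time $O(k|G|)$. ∎

## 7 A Private Program Without Shift Couplings

*Proof of Proposition 2.4.* All rates equal $1$, and nothing is released. The first step writes $x_1$ and the second writes $x_2$. The program then alternates between two transitions that write nothing, starting with $\mathsf A$ and halting when a guard fails:

$$\mathsf A:\ y_1\ge x_1\ \wedge\ y_2<x_2,\qquad\qquad\mathsf B:\ y_1<x_1\ \vee\ y_2<x_2.$$

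We ignore the unused samples $y_0$.

**No shift coupling exists.** Let $\pi$ consist of the two initial steps followed by $n$ rounds of $\mathsf{AB}$. Let $\Delta$ be $0$ on the initial steps, $-1$ on $\mathsf A$-steps and $+1$ on $\mathsf B$-steps. Consider the nonempty open set of arrays $y\in E_\pi$ for which, in every round,

$$-\tfrac12<y_{\mathsf B,1}<x_1<y_{\mathsf A,1}<\tfrac12,\qquad y_{\mathsf A,2}<x_2,\qquad y_{\mathsf B,2}>x_2+n.$$

Shifting such a $y$ to any $y'\in E_\pi$ costs $\|y'-(y+\Delta)\|_1$. If $y'$ satisfies the second disjunct at some $\mathsf B$-step, this cost is at least $n$. Otherwise $y'_{\mathsf B,1}<y'_{\mathsf A,1}$ in every round. In $y+\Delta$ these two coordinates are in the opposite order, with a gap greater than $1$, so the cost is again at least $n$.

**The program is private without offsets.** A transcript is a path, and it determines the analyst's choices. So fix a path and queries $r_t(s)=r_t+s\Delta_t$, and let $p(s)$ be the probability of the path. If the path takes $\mathsf A$ at most five times, it has at most $13$ steps, and (2) gives $p(0)\le e^{26}p(1)$. Assume from now on that it takes $\mathsf A$ at least six times.

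Let $f$ and $F$ be the standard Laplace density and distribution function. Writing $r_t$ for $r_t(s)$, we have $p=\int_{\mathbb R^2}W\,dx$, where

$$W=f(x_1-r_1)f(x_2-r_2)\,H\prod_{t:\,\mathsf A}F(r_t-x_1)F(x_2-r_t)\prod_{t:\,\mathsf B}\bigl(1-F(r_t-x_1)F(r_t-x_2)\bigr).$$

Here $H$ is the conditional probability of the final halting transition, or $1$ if there is none. Each factor is a Laplace density or the probability that translated Laplace samples lie in a fixed set. Its logarithm is therefore $1$-Lipschitz in each difference $r_t-x_i$.

Put $u=e^{2(x_1-x_2)}$. We first show that

$$\int uW\le2p.\tag{6}$$

Suppose that $g=x_1-x_2>0$, and compare $W(x_1,x_2)$ with $W(x_2,x_1)$. The initial densities and $H$ together contribute a ratio of at most $e^{4g}$. The $\mathsf B$-factors are symmetric. Each $\mathsf A$-factor contributes a ratio of at most $e^{-g}$, because $\ln(F(z)/F(-z))$ has derivative at least $1$. Hence $uW(x_1,x_2)\le W(x_2,x_1)$. Since $u\le1$ when $x_1\le x_2$, this proves (6).

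Now define the vector field $V=(-1,\,3+2u)$ and the operator $\mathcal D=\partial_s+V\cdot\nabla_x$. For every $t$,

$$0\le\mathcal D(r_t-x_1)\le2,\qquad2+2u\le\mathcal D(x_2-r_t)\le4+2u.$$

So every $\mathsf A$-factor has nonnegative $\mathcal D$-derivative.

The function $h=f/F$ equals $1$ for $z\le0$ and $1/(2e^z-1)$ for $z\ge0$. It is nonincreasing, and $\ln h$ is $2$-Lipschitz. Thus $h(r_t-x_1)\le(1+u)h(r_t-x_2)$, and

$$\mathcal D\ln\bigl(F(r_t-x_1)F(r_t-x_2)\bigr)\le2h(r_t-x_1)-(2+2u)h(r_t-x_2)\le0.$$

So every $\mathsf B$-factor also has nonnegative $\mathcal D$-derivative. The two initial densities together contribute at least $-(6+2u)$ to $\mathcal D\ln W$, and so does $H$. Therefore $\mathcal DW\ge-(12+4u)W$ almost everywhere.

For the fixed path, $|\nabla W|$ is at most a constant times $W$. By (6), the field $WV$ and its first derivatives are then integrable, so $\int\operatorname{div}(WV)=0$. Since $\operatorname{div}V=-4u$,

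$$p'=\int\mathcal DW+\int W\operatorname{div}V\ \ge\ -\int(12+8u)W\ \ge\ -28p.$$

It follows that $p(0)\le e^{28}p(1)$. ∎
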